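# PAC Top-k Identification beyond SST: Three Rounds or log log n

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of noisy pairwise comparisons are needed to find an approximately best set of $k$ out of $n$ items. Agarwal, Khanna and Patil (2022) showed that under strong stochastic transitivity (SST), three rounds achieve the optimal query complexity $\tilde\Theta(nk)$. They asked whether weaker models, such as medium stochastic transitivity (MST), allow the same.

We show that MST does, and that relaxing MST by any factor $\gamma>1$ makes it impossible. For every $\gamma\in[1,\sqrt2]$ and every fixed number of rounds $r$, we determine the query complexity of PAC top-1 identification. It is $\tilde\Theta(n^{1+\tau_r})$, where $\beta=2\log_2\gamma$, $\tau_1=1$, $\tau_2=\frac{1+\beta}{3-\beta}$ and $\tau_{r+2}=\frac{\beta\tau_r}{1+\tau_r}$. For $1<\gamma<\sqrt2$ and every $k\le n/2$, the number of rounds needed to reach $\tilde O(nk)$ comparisons is $2\log_{1/\beta}\frac{\log n}{\log(k\log n)}$, up to an additive constant. Finally, we prove a dichotomy for all monotone scale-free transitivity laws implied by SST. Either three rounds achieve $n^{1+o(1)}k$ comparisons, or $\Omega(\log\log n)$ rounds are needed to find even one good item with $\tilde O(n)$ comparisons.

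## 1 INTRODUCTION

Crowdsourcing platforms and recommendation systems often select the best few items from noisy pairwise comparisons. Answers arrive with a delay, so comparisons are requested in batches, or *rounds*. An algorithm should use few comparisons and few rounds. Whether it can do both depends on how transitive the preferences are.

Item $x\in[n]$ beats item $y$ with unknown probability $\frac12+\Delta(x,y)$, independently in each comparison. We call $\Delta(x,y)=-\Delta(y,x)$ the *margin*. There is an unknown strict order $\succ$ with $\Delta(x,y)\ge0$ whenever $x\succ y$. This assumption alone is weak stochastic transitivity (WST). For all $x\succ y\succ z$, SST further requires $\Delta(x,z)\ge\max\{\Delta(x,y),\Delta(y,z)\}$. MST requires the same with the minimum in place of the maximum.

**Definition 1 (PAC top-$k$ identification).** A set $S$ of $k\le n/2$ items is *$(\epsilon,k)$-optimal* if $\Delta(y,x)<\epsilon$ for all $x\in S$ and $y\notin S$. For $k=1$ we call its element *$\epsilon$-optimal*. An $(\epsilon,\delta)$-PAC algorithm returns such a set with probability at least $1-\delta$. Its query complexity is its worst-case number of comparisons.

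Under SST, Agarwal, Khanna and Patil (2022) proved that $nk/4$ comparisons are necessary when $\delta\le k/(8(n-1))$, and that $O(\epsilon^{-2}nk\log^2(n/\delta))$ suffice in three rounds. They closed by asking whether few rounds and few comparisons are also compatible under MST, or whether SST is the weakest such model. We take up the general form of their question.

*How much transitivity does constant-round selection need, and what does each round buy when there is less?*

To measure transitivity below MST we relax it by a constant factor, as Yue and Joachims (2011) did for SST.

**Definition 2 ($\gamma$-MST).** For $\gamma\ge1$, the preferences satisfy $\gamma$-MST if $\Delta(x,z)\ge\frac1\gamma\min\{\Delta(x,y),\Delta(y,z)\}$ for all $x\succ y\succ z$.

For example, let $u$ be a utility and $d$ a metric, and let $\Delta(x,y)=(u(x)-u(y))/d(x,y)^p$ with $p\ge1$. Dissimilar items are then harder to compare. The case $p=1$ is a moderate utility model (He and Natenzon, 2024) and satisfies MST. General $p$ satisfies $2^{p-1}$-MST.

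Our bounds use $\beta=2\log_2\gamma\in[0,1]$ and the exponents

$$\tau_1=1,\qquad \tau_2=\frac{1+\beta}{3-\beta},\qquad \tau_{r+2}=\frac{\beta\,\tau_r}{1+\tau_r}.\tag{1}$$

Thus $\tau_3=\beta/2$, $\tau_4=\beta(1+\beta)/4$ and $\tau_5=\beta^2/(2+\beta)$. The sequence is nonincreasing, because $\tau_1\ge\tau_2\ge\tau_3$ and the recursion is monotone. If $0<\beta<1$, then $1/\tau_r+1/(1-\beta)$ is multiplied by $1/\beta$ every two rounds, so $\tau_r=\Theta(\beta^{r/2})$. If $\beta=1$, then $\tau_r=1/\lceil r/2\rceil$.

The notation $\tilde O$ hides a constant times a power of $\log(n/\delta)$. Both may depend on the model and on a fixed $r$.

**Table 1: Overview of results** (dependence on $\epsilon$ omitted; † marks the small-$\delta$ bound of Agarwal et al., 2022)

| Model | Rounds | Upper bound | Lower bound |
|---|---|---|---|
| MST | $3$ | $\tilde O(nk)$ [Thm 2] | $\Omega(nk)$ † |
| $1\le\gamma\le\sqrt2$, $k=1$ | $r$ | $\tilde O(n^{1+\tau_r})$ [Thm 3] | $\tilde\Omega(n^{1+\tau_r})$ [Thm 1] |
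| $1<\gamma<\sqrt2$ | $r$ | $\tilde O(nk+n^{1+\tau_r})$ with $O(1)$ extra rounds [Thm 4] | $\tilde\Omega(nk+n^{1+\tau_r})$ [Thm 1, †] |
| $1<\gamma<\sqrt2$ | $2\log_{1/\beta}\frac{\log n}{\log(k\log n)}+O(1)$ | $\tilde O(nk)$ [Thm 4] | rounds optimal up to $\pm O(1)$ [Cor 1] |

### 1.1 Summary of Key Contributions (Table 1)

1. **Lower bound.** Under $\gamma$-MST, $r$ rounds require $\tilde\Omega(n^{1+\tau_r})$ comparisons. An arbitrarily small relaxation of MST therefore rules out near-linear algorithms with any constant number of rounds.
2. **3-round algorithm.** The three-round SST bound holds under MST, with the same logarithmic factors. This answers the question of Agarwal et al.
3. **$r$-round algorithm.** For $k=1$, the lower bound is attained for every $r$.
4. **Parameterized algorithm.** For general $k$ and $1<\gamma<\sqrt2$, the tradeoff is attained up to an additive constant in the number of rounds.
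5. **Dichotomy.** One inequality decides whether a scale-free law admits three-round selection or requires $\Omega(\log\log n)$ rounds.

### 1.2 Overview of Challenges and Key Ideas

The relevant quantity is the margin between the two ends of a chain of $L$ clear wins. It stays constant under MST. Under $\gamma$-MST it can decay like $L^{-\beta/2}$, so detecting it takes about $L^\beta$ comparisons.

**Lower bound.** We place the items at random along a path whose margins decay at this rate. The difficulty is that almost every comparison is slightly informative, so the posterior on positions couples all the items.

We avoid computing this posterior. For each round $j$ we build an artificial world in which the items near the top are *displayed* at random lower positions. The true positions are independent given the display, so the information gained in the next round is easy to bound. We then show inductively that $j$ rounds cannot tell world $j$ from the real one.

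**Theorem 1 (Informal).** *Under $\gamma$-MST, $r$ rounds require $\tilde\Omega(n^{1+\tau_r})$ comparisons.*

**Constant-round algorithms.** Draw an arc from each item to every item that clearly beats it. We need a set of $k$ items with no outgoing arc. Take an *anchor* that nothing in a random sample beats. By sampling, the anchor has few winners in the whole population. By transitivity, every short path from the anchor stays among those winners. A long path would then contain too many of them, so no long path exists. This counting argument needs no information about the relative order of different anchors.

**Theorems 2 and 3 (Informal).** *Three rounds achieve $\tilde O(nk)$ under MST. For $k=1$, $r$ rounds achieve $\tilde O(n^{1+\tau_r})$ under $\gamma$-MST.*

**Parameterized algorithm.** Following paths of length $k$ from each of $k$ anchors would cost $nk^{1+\beta}$. We instead follow paths of length $L$ from about $k/L$ random anchors, for all scales $L$ in the same round. If a scale does not supply $k$ items, most anchors have few uncovered winners left, and the next smaller scale can handle them.

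**Theorem 4 (Informal).** *For $1<\gamma<\sqrt2$, passing from top-1 to top-$k$ costs $\tilde O(nk)$ more comparisons and $O(1)$ more rounds.*

### 1.3 Related Work

The closest work is Agarwal et al. (2022). From it we take the problem, the use of anchors and winner sets, and the random partition that produces many anchors. Falahatgar et al. (2018) showed that, with unrestricted rounds, PAC top-1 identification is linear under MST and quadratic under WST. Our hard instance adds decaying margins to a hidden path like theirs. Ren et al. (2020) treat top-$k$ under SST together with a stochastic triangle inequality. Fishburn (1973) surveys transitivity laws.

Valiant (1975) introduced comparison rounds. In the noisy comparison model, Braverman et al. (2019) show that one and two rounds cost $\Theta(n^2)$ and $\Theta(n^{4/3})$. Three rounds achieve $\tilde O(n)$ (Braverman et al., 2016), and further rounds affect only logarithmic factors (Cohen-Addad et al., 2020). These exponents are the case $\beta=0$ of (1).

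Gopi et al. (2020) obtain the exponents $1+1/(2^r-1)$, and hence a $\log\log n$ round bound, when an adversary decides comparisons between close items. That model allows cycles. In ours the answers are independent and agree in expectation with a total order, and the cost comes from weak signals.

Our algorithms also use three classical ideas: sampling followed by local ascent (Aldous, 1983), the $\epsilon$-net union bound (Haussler and Welzl, 1987), and ball growing (Awerbuch, 1985).

## 2 LOWER BOUND FOR LIMITED ADAPTIVITY

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\gamma\in[1,\sqrt2]$, $\epsilon\le1/4$, $r\ge1$, $n\ge C^r$ and $k\le n/2$. Every $r$-round $(\epsilon,1/3)$-PAC top-$k$ algorithm for $\gamma$-MST has query complexity at least*
$$\frac{n^{1+\tau_r}}{C^r\,\epsilon^2\log^4n}.$$

The proof is in Appendix B. The model grows with $\gamma$, so for $\gamma>\sqrt2$ the bound holds with exponent $1+1/\lceil r/2\rceil$.

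## 3 CONSTANT-ROUND ALGORITHMS

Our algorithms use transitivity only through the following condition, whose parameters they are given.

**Definition 3 (Chain condition).** Let $\alpha\in[0,\frac12]$ and $c\in(0,1]$. The *$(\alpha,c)$-chain condition* holds if, for every $\theta>0$ and $L\ge 1$,
$$\Delta(x_i,x_{i-1})\ge\theta\ \text{ for } 1\le i\le L\quad\Longrightarrow\quad\Delta(x_L,x_0)\ge cL^{-\alpha}\theta .$$
Under this condition we put $\beta=2\alpha$.

Under $\gamma$-MST, repeated halving shows that a chain of at most $2^\ell$ links has margin at least $\gamma^{-\ell}\theta$. So the condition holds with $\alpha=\log_2\gamma$ and $c=1/\gamma$, and the two definitions of $\beta$ agree.

Let $\Lambda=C_0\log(2n/\delta)$ for a large constant $C_0$. A *$\theta$-test* compares a pair $\lceil8\Lambda/\theta^2\rceil$ times. It records an arc $x\to y$ if the empirical margin of $y$ over $x$ is at least $3\theta/4$. For the analysis, the outcomes of all tests are drawn in advance and form a digraph $H_\theta$ on all items.

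The *winner set* $W_\theta(a)$ consists of $a$ and its out-neighbors in $H_\theta$. It is learned by $\theta$-testing $a$ against every item. The *closure* $\mathrm{cl}(I)$ is the set of items reachable from $I$ in $H_\epsilon$, including $I$ itself.

All our algorithms end with the same round.

> **Finish$(I,U,k)$.** Run $\epsilon$-tests on all pairs in $U$. Take the items reachable from $I$ within $U$ and order them so that every arc points to an earlier item. Output the first $k$.

### 3.1 A 3-Round Algorithm

**Theorem 2.** *Under the $(\alpha,c)$-chain condition, Algorithm 1 is $(\epsilon,\delta)$-PAC and uses three rounds and $O(c^{-2}\epsilon^{-2}n^{1+2\alpha}k\log^2(n/\delta))$ comparisons. Under MST this is $O(\epsilon^{-2}nk\log^2(n/\delta))$.*

> **Algorithm 1.** Let $\theta=c\epsilon n^{-\alpha}/4$.
>
> 1. Choose a uniformly random set $A$ of $\min\{n,\lceil\sqrt{nk\Lambda}\rceil\}$ items, and $\theta$-test all its pairs. Choose $k$ items $I\subseteq A$ with no arc from $I$ to $A\setminus I$.
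> 2. Learn $U=\bigcup_{a\in I}W_{2\theta}(a)$.
> 3. Run Finish$(I,U,k)$.

The proof is in Appendix C.

### 3.2 An r-Round Algorithm

**Theorem 3.** *Under the $(\alpha,c)$-chain condition, for every fixed $r$, there is an $r$-round $(\epsilon,\delta)$-PAC top-1 algorithm with query complexity $\tilde O(\epsilon^{-2}n^{1+\tau_r})$.*

The algorithm repeats a step that spends two rounds to replace the problem by a smaller one with a finer tolerance.

> **Algorithm 2 (parameter $s\in[1,n]$).** Let $h=\lceil s\Lambda\rceil$ and $\theta=c\epsilon h^{-\alpha}/4$.
>
> 1. Choose a uniformly random set $V$ of $\lceil n/s\rceil$ items. Recursively find an item $a$ that is $\theta$-optimal in $V$.
> 2. Learn $U=W_{2\theta}(a)$.
> 3. Run Finish$(\{a\},U,1)$.

The proof is in Appendix D.

## 4 A PARAMETERIZED ALGORITHM FOR PAC TOP-k SELECTION

For $0<\beta<1$, put
$$R(n,k)=2\log_{1/\beta}\frac{\log n}{\log(k\log n)}.$$

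**Theorem 4.** *Assume the $(\alpha,c)$-chain condition with $\alpha>0$, and fix $r$. There are $(\epsilon,\delta)$-PAC top-$k$ algorithms that use:*

*(a) $r+2$ rounds and $\tilde O\big(\epsilon^{-2}(nk+nk^\beta(n/k)^{\tau_r})\big)$ comparisons;*

*(b) if $\beta<1$, $r+O(1)$ rounds and $\tilde O\big(\epsilon^{-2}(nk+n^{1+\tau_r})\big)$ comparisons;*

*(c) if $\beta<1$, $R(n,k)+O(1)$ rounds and $\tilde O(\epsilon^{-2}nk)$ comparisons.*

*The $O(1)$ terms depend only on $\beta$.*

Fix an integer $b$ with $b^\alpha\ge4/c$, and let $J$ be the least integer with $b^J\ge4k\Lambda$. For $-1\le j\le J$, put $\theta_j=c\epsilon b^{-\alpha(j+1)}$ and write $W_j=W_{\theta_j}$.

Relative to a set $I$, an anchor $a$ is *$j$-small* if $|W_j(a)\setminus I|\le b^j$. It is *$j$-useful* if it is $j$-small but not $(j-1)$-small.

> **Algorithm 3.**
>
> 1. Partition the items uniformly at random into $2k$ groups whose sizes differ by at most one. In parallel, find a $(\theta_J/2)$-optimal item of each group. These $2k$ items are the anchors.
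> 2. For each $0\le j\le J$, draw $m_j=\lceil16b(J+1)\Lambda\rceil\lceil k/b^j\rceil$ anchors independently and uniformly. In one round, learn $W_j(a)$ and $W_{j-1}(a)$ for each $a$ drawn at level $j$.
> 3. Set $I=U=\emptyset$. Scan the draws, from level $J$ down to level $0$, until $|I|\ge k$. If a level-$j$ draw $a$ is $j$-useful, *accept* it: add $W_{j-1}(a)$ to $I$ and $W_j(a)$ to $U$. This step makes no comparisons.
> 4. Run Finish$(I,U,k)$.

**Corollary 1.** *Fix $1<\gamma<\sqrt2$ and a sufficiently large constant $C'$. Let $\epsilon\le1/4$ and $n^{-10}\le\delta\le1/3$. Under $\gamma$-MST, the least number of rounds that allows $(\epsilon,\delta)$-PAC top-$k$ identification with $\epsilon^{-2}nk\log^{C'}n$ comparisons is $R(n,k)\pm O(1)$, uniformly in $k\le n/2$.*

This is $\Theta(\log\log n)$ for polylogarithmic $k$ and constant for $k=n^{\Omega(1)}$. Both results are proved in Appendix E.

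## 5 A DICHOTOMY FOR SCALE-FREE LAWS

A *scale-free law* is a function $\varphi:[0,\infty)^2\to[0,\infty)$ that is nondecreasing in each argument and satisfies $\varphi(tu,tv)=t\varphi(u,v)$ for $t>0$ and $\varphi(u,v)\le\max\{u,v\}$. Preferences *obey* $\varphi$ if $\Delta(x,z)\ge\varphi(\Delta(x,y),\Delta(y,z))$ for all $x\succ y\succ z$. SST, MST, WST and their relaxations by a constant factor are all of this form.

For $\alpha\in(0,\frac12]$, consider the inequality
$$\varphi(u^{-\alpha},v^{-\alpha})\le(u+v)^{-\alpha}\quad\text{for all }u,v>0.\tag{2}$$

**Theorem 5.** *Let $\varphi$ be a scale-free law.*

*(i) Suppose (2) fails for every $\alpha\in(0,\frac12]$. Then for every $\eta>0$, PAC top-$k$ identification under $\varphi$ is possible in three rounds with $\tilde O(\epsilon^{-2}n^{1+\eta}k)$ comparisons.*

*(ii) Suppose (2) holds for some $\alpha\in(0,\frac12]$. Then Theorem 1 holds under $\varphi$ with $(2\alpha)^r/r$ in place of $\tau_r$. In particular, no constant number of rounds achieves $n^{1+o(1)}$ comparisons, and $\tilde O(n)$ comparisons require $\Omega(\log\log n)$ rounds.*

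For example, $\max\{u,v\}/\gamma$ falls under (i) for every $\gamma\ge1$, while $\min\{u,v\}/\gamma$ falls under (ii) for every $\gamma>1$. The proof is in Appendix F.

## 6 CONCLUSION

Constant-round PAC selection does not need SST. Among scale-free laws, it is possible with almost optimal query complexity exactly when margins cannot decay polynomially along chains. For $\gamma$-MST with $\gamma\le\sqrt2$, recursion (1) gives the value of every round.

Two questions remain open. For polynomially large $k$ we determine the tradeoff only up to a constant number of rounds. In particular, we do not know whether the two-round SST bound $\tilde O(nk+n^{4/3})$ extends to MST. We also do not know the exact $r$-round exponents for $\gamma>\sqrt2$.

---

# Supplementary Material

## A Concentration Inequalities and Basic Facts

We use the following standard facts.

- **Hoeffding.** The mean of $m$ independent Bernoulli variables deviates from its expectation by at least $t$ with probability at most $2e^{-2mt^2}$.
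- **Chernoff.** A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.
- **Sampling.** A uniformly random $m$-subset of $[n]$ misses a fixed $h$-set with probability at most $e^{-mh/n}$.
- **Divergence.** Total variation distance is at most $\sqrt{\mathrm{KL}/2}$ (Pinsker). For $q\in[\frac14,\frac34]$, $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le6(p-q)^2$.

A $\theta$-test misestimates the margin by $\theta/4$ or more with probability at most $2e^{-\Lambda}$. In the upper bounds we condition on no such error, for all pairs and all thresholds used. Then
$$\Delta(y,x)\ge\theta\ \Longrightarrow\ (x\to y)\in H_\theta\ \Longrightarrow\ \Delta(y,x)\ge\theta/2.\tag{3}$$
In particular, every $H_\theta$ is acyclic. With $B_\theta(a)=\{y:\Delta(y,a)\ge\theta\}$, we have
$$B_\theta(a)\subseteq W_\theta(a)\subseteq\{a\}\cup B_{\theta/2}(a).$$
The chain condition gives
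$$y\ne x\text{ is reachable from }x\text{ by at most }L\text{ arcs of }H_\epsilon\ \Longrightarrow\ \Delta(y,x)\ge c\epsilon L^{-\alpha}/2.\tag{4}$$

Subsets of items inherit the chain condition, and recursive calls keep the original $\Lambda$. Each analysis excludes $(n\Lambda)^{O(1)}$ events of probability at most $2e^{-\Lambda}$ each. Their total probability is at most $\delta$ when $C_0$ is large. An algorithm halts if it would exceed its stated budget, which happens only on these events.

**Lemma 1.** *If $|I|\ge k$ and $\mathrm{cl}(I)\subseteq U$, then Finish$(I,U,k)$ returns an $(\epsilon,k)$-optimal set.*

*Proof.* Since $\mathrm{cl}(I)\subseteq U$, the items reachable from $I$ within $U$ are exactly $\mathrm{cl}(I)$. The required order exists by acyclicity. No arc of $H_\epsilon$ leaves a prefix of this order, so (3) shows that the prefix is optimal. ∎

## B Proof of Theorem 1

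It suffices to treat $k=1$. To see this, take an instance on $n-k+1>n/2$ items and add $k-1$ items at the top, each beating everything below it with probability one. The result still obeys $\gamma$-MST, or any scale-free law that the original instance obeyed. An $(\epsilon,k)$-optimal set contains an original item, so it contains all the new items. Its one remaining item is $\epsilon$-optimal in the original instance.

### B.1 The hard distribution

Positions are $0,\dots,N-1$, where $N\le n/(4\ln n)$ is a power of two chosen below. Position $0$ is best. For $p<q$ let
$$\ell(p,q)=\min\{\ell\ge0:\lfloor q/2^\ell\rfloor-\lfloor p/2^\ell\rfloor\le1\},\qquad D(p,q)=\epsilon\gamma^{-\ell(p,q)}.$$
Set $D(q,p)=-D(p,q)$ and $D(p,p)=0$.

Each item $x$ receives an independent uniform position $\pi(x)$, and $\Delta(x,y)=D(\pi(x),\pi(y))$. Items are ordered by position, with ties broken arbitrarily.

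This instance satisfies $\gamma$-MST. For $p<q<q'$, let $\ell=\max\{\ell(p,q),\ell(q,q')\}$. The floors of $p$ and $q'$ differ by at most two at level $\ell$, and hence by at most one at level $\ell+1$. So $\ell(p,q')\le\ell+1$, as required. Triples with a tie impose no constraint.

Write $\langle d\rangle=1+|d|$. The kernel $D$ has three properties.

- **(D1)** $D(p,p+1)=\epsilon$, and $|D|\le\epsilon\le\frac14$ everywhere.
- **(D2)** $D(p,q)^2\le2\epsilon^2\langle p-q\rangle^{-\beta}$. This holds because $\langle p-q\rangle\le2^{\ell(p,q)+1}$ and $\gamma^2=2^\beta\le2$.
- **(D3)** If $\sigma$ is a power of two, $p,p'<\sigma$ and $q\ge2\sigma$, then $D(p,q)=D(p',q)$. Indeed, when $2^\ell\le\sigma$, the floor of $q$ exceeds both other floors by at least two. When $2^\ell>\sigma$, both other floors are zero.

All positions are occupied except with probability at most $Ne^{-n/N}\le n^{-3}$. When they are, (D1) shows that only items at position $0$ are $\epsilon$-optimal.

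We will also use the following bound. Since $\beta\le1$, for any $q$ and any interval $P$ of $m\le2N$ integers,
$$\sum_{p\in P}\langle p-q\rangle^{-\beta}\le2\sum_{d=1}^m d^{-\beta}=O(m^{1-\beta}\log n).\tag{5}$$

### B.2 Masks and the hybrid argument

For $1\le j\le r$, *mask $j$* consists of a power of two $A_j$ and, for each position $p<A_j$, a power of two $\sigma_j(p)\in[A_j,N/2]$. It defines a random *display* $\psi_j$:

- If $\pi(x)\ge A_j$, then $\psi_j(x)=\pi(x)$.
- If $\pi(x)=p<A_j$, then $\psi_j(x)$ is uniform on the integers in $[\sigma_j(p),2\sigma_j(p))$.

All these choices are independent given $\pi$. Let $\psi_0$ be a constant.

Given $\psi_j$, the positions $\pi(x)$ are independent. Every displayed position $u$ is at least $A_j$, so $\Pr[\psi_j(x)=u]\ge\Pr[\pi(x)=u]=1/N$. Bayes' rule then gives
$$\Pr[\pi(x)=p\mid\psi_j]\le1/\sigma_j(p)\qquad\text{for }p<A_j.\tag{6}$$

Define
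$$e_j(x,y)=\big(D(\pi(x),\pi(y))-D(\psi_j(x),\psi_j(y))\big)^2,$$
$$w_j(p,q)=\langle p-q\rangle^{-\beta}\,\mathbf 1[\,p<A_j,\ q<4\sigma_j(p)\,].$$

**Lemma 2.** *If $x\ne y$ have positions $p$ and $q$, then $\mathbb E[e_j(x,y)\mid\pi]\le O(\epsilon^2\log n)\,(w_j(p,q)+w_j(q,p))$.*

*Proof.* If $p,q\ge A_j$, then $e_j=0$. Otherwise assume by symmetry that $p<A_j$, and put $\sigma=\sigma_j(p)$.

Suppose $q\ge4\sigma$. Then $y$ is not moved, and both $p$ and $\psi_j(x)$ are below $2\sigma$. By (D3), $e_j=0$.

Suppose $q<4\sigma$. We have $e_j\le2D(p,q)^2+2D(\psi_j(x),\psi_j(y))^2$. The first term is bounded by (D2). For each value of $\psi_j(y)$, the second has expectation $O(\epsilon^2\sigma^{-\beta}\log n)$ by (D2) and (5). Finally, $\langle p-q\rangle\le4\sigma$ gives $\sigma^{-\beta}\le4w_j(p,q)$. ∎

Let $L_j$ be the maximum of $\mathbb E[w_j(\pi(x),\pi(y))\mid\psi_{j-1}]$ over all $x\ne y$ and all values of $\psi_{j-1}$.

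**Lemma 3.** *An $r$-round algorithm with at most $Q$ comparisons outputs an item at position $0$ with probability at most*
$$\frac1{A_r}+O\Big(\sum_{j=1}^r(Q\epsilon^2L_j\log n)^{1/3}\Big).$$

*Proof.* By averaging, we may assume that the algorithm is deterministic. In *world $j$*, all comparisons in all rounds are answered with margins $D(\psi_j(x),\psi_j(y))$. Let $T_j$ be the transcript of the first $j$ rounds. Let $d_j$ be the total variation distance between the laws of $(\pi,T_j)$ in the real world and in world $j$. The transcript $T_0$ is empty, and $d_0=0$.

Let $Z$ be the sum of $e_j(x,y)$ over all comparisons in rounds $1,\dots,j$, counted with multiplicity. These comparisons are determined by $T_{j-1}$, so $Z$ is a function of $(\pi,\psi_j,T_{j-1})$.

In world $j-1$, the transcript $T_{j-1}$ is independent of $(\pi,\psi_j)$ given $\psi_{j-1}$. By Lemma 2, the mean of $Z$ in that world is at most some $z=O(Q\epsilon^2L_j\log n)$. In the real world and in world $j-1$, $\psi_j$ has the same conditional law given $(\pi,T_{j-1})$. Markov's inequality therefore gives, for every $\eta>0$,
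$$\Pr_{\text{real}}[Z>\eta]\le d_{j-1}+z/\eta.$$

Now fix $(\pi,\psi_j)$. Reveal the answers in the first $j$ rounds one at a time, and stop just before the running sum of $e_j$ would exceed $\eta$. By the chain rule, the KL divergence between the stopped transcripts in the real world and in world $j$ is at most $6\eta$. Their total variation distance is thus at most $\sqrt{3\eta}$.

The process stops early exactly when $Z>\eta$. Hence, for every event $E$ determined by $(\pi,T_j)$,
$$\Pr_{\text{real}}[E]\le\Pr_{\text{world }j}[E]+\sqrt{3\eta}+\Pr_{\text{real}}[Z>\eta].$$
Taking $\eta=z^{2/3}$ gives $d_j\le d_{j-1}+3z^{1/3}$.

In world $r$, the output is independent of $\pi$ given $\psi_r$. By (6), it has position $0$ with probability at most $1/\sigma_r(0)\le1/A_r$. Adding $d_r$ proves the lemma. ∎

### B.3 Choosing the masks

Let $\tau=\tau_r$, and define
$$a_j=\frac{\tau_j-\tau}{1-\beta+\tau_j},\qquad a_*=\frac{1+\tau+(2-\beta)a_2}{2}.$$
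Since $1-a_j=(1-\beta+\tau)/(1-\beta+\tau_j)$, the sequence $a_j$ is nonincreasing. Also $a_1\le1$ and $a_r=0$. We need four identities:
$$\begin{aligned}(2-\beta)a_1&=1-\tau, &\qquad a_2+(1-\beta)a_*&=1-\tau,\\ 2a_*-(2-\beta)a_2&=1+\tau, &\qquad a_{j+2}&=\beta a_j-\tau.\end{aligned}\tag{7}$$

The two on the left follow from the definitions. The upper right one follows from $(4-3\beta+\beta^2)a_2=1+\beta-(3-\beta)\tau$. For the last, (1) gives $1-\beta+\tau_{j+2}=(1-\beta+\tau_j)/(1+\tau_j)$, and therefore $1-a_{j+2}=(1-\beta+\tau)+\beta(1-a_j)$.

We also have $a_1\le a_*\le1$. The upper bound follows from $(2-\beta)a_2\le(2-\beta)a_1=1-\tau$. For $\beta<1$, the lower bound follows from $(1-\beta)a_*=(2-\beta)a_1-a_2\ge(1-\beta)a_1$. For $\beta=1$, we have $a_2=1-\tau$ and $a_*=1$.

Let $\lceil z\rceil_2$ be the least power of two that is at least $z$. Let $M$ be the largest power of two such that $N=2\cdot8^{r+1}M$ is at most $n/(4\ln n)$. It exists because $n\ge C^r$. Put
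$$A_j=8^{r-j+2}\lceil M^{a_j}\rceil_2\quad(1\le j\le r),\qquad A_*=8^{r+1}\lceil M^{a_*}\rceil_2,$$
and $A_j=0$ for $j>r$. Then $A_{j+1}\le A_j/8$, $A_r=64$ and $A_1\le A_*\le N/2$. The masks are
$$\sigma_1(p)=\begin{cases}N/2,&p<4A_3,\\ A_*,&4A_3\le p<4A_2,\\ A_1,&4A_2\le p<A_1,\end{cases}\qquad \sigma_j(p)=\begin{cases}N/2,&p<4A_{j+1},\\ A_j,&4A_{j+1}\le p<A_j\end{cases}\quad(j\ge2).$$

Below, $\lesssim$ hides a factor $2^{O(r)}\log n$. Terms that come from empty ranges of $p$ are omitted.

**Lemma 4.** *For $1\le j\le r$, $L_j\lesssim M^{-1-\tau}$.*

*Proof.* For $j=1$ the positions are uniform, so (5) gives
$$L_1\lesssim N^{-2}\sum_{p<A_1}\sigma_1(p)^{1-\beta}\le 2^{O(r)}M^{-2}\big(M^{a_3+1-\beta}+M^{a_2+(1-\beta)a_*}+M^{(2-\beta)a_1}\big).$$
By (7) and $a_1\le1$, each exponent in the parentheses is at most $1-\tau$.

For $j\ge2$, condition on $\psi_{j-1}$. Then $p=\pi(x)$ and $q=\pi(y)$ are independent. We split according to $p$.

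*Case 1: $p<4A_{j+1}$.* Every such position has $\sigma_{j-1}(p)=N/2$. By (6), this case has probability at most $8A_{j+1}/N$. Each position $q<A_{j-1}$ has probability at most $1/A_{j-1}$, and every other position is at distance at least $A_{j-1}/2$ from $p$. By (5), the mean of $\langle p-q\rangle^{-\beta}$ over $q$ is $O(A_{j-1}^{-\beta}\log n)$. The contribution of this case is
$$O\Big(\frac{A_{j+1}\log n}{N\,A_{j-1}^{\beta}}\Big)\lesssim M^{a_{j+1}-1-\beta a_{j-1}}=M^{-1-\tau}.$$

*Case 2: $4A_{j+1}\le p<A_j$.* Here $w_j(p,q)=0$ unless $q<4A_j$. Every position below $4A_j$ has $\sigma_{j-1}\ge A_*$. By (5) and (6), the contribution is
$$O\Big(\frac{A_j^{2-\beta}\log n}{A_*^2}\Big)\lesssim M^{(2-\beta)a_2-2a_*}=M^{-1-\tau}.\qquad∎$$

*Proof of Theorem 1.* We have $M\ge n/(2^{O(r)}\log n)$ and $\tau\le1$. By Lemma 4,
$$Q\epsilon^2L_j\log n\le2^{O(r)}\,Q\epsilon^2\,n^{-1-\tau}\log^4n.$$
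If $Q$ is below the stated bound and $C$ is large, the second term in Lemma 3 is at most $1/4$. The algorithm then succeeds with probability at most $1/64+1/4+n^{-3}<2/3$. ∎

## C Proof of Theorem 2

The set $I$ exists because $H_\theta$ is acyclic and $|A|\ge k$.

**Correctness.** Every path has fewer than $n$ arcs. If $y\ne a$ is reachable from $a\in I$ in $H_\epsilon$, then (4) gives $\Delta(y,a)\ge c\epsilon n^{-\alpha}/2=2\theta$, so $y\in W_{2\theta}(a)$. Thus $\mathrm{cl}(I)\subseteq U$, and Lemma 1 applies.

**Query complexity.** For a set $X$ of $k$ items, let $F(X)=\big(\bigcup_{a\in X}B_\theta(a)\big)\setminus X$. If $|F(X)|>\sqrt{nk\Lambda}$, then $A$ misses $F(X)$ with probability at most $e^{-k\Lambda}$. There are at most $n^k$ choices of $X$. So $A$ meets every such $F(X)$, except with probability $(ne^{-\Lambda})^k\le ne^{-\Lambda}$.

By (3) and the choice of $I$, the sample $A$ misses $F(I)$. Hence $|F(I)|\le\sqrt{nk\Lambda}$. Since $U\subseteq I\cup F(I)$, each of the three rounds tests $O(nk\Lambda)$ pairs. Each test costs $O(\Lambda/\theta^2)$ comparisons, which gives the stated bound. ∎

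## D Proof of Theorem 3

Let $\Gamma=32c^{-2}\Lambda$.

**Lemma 5.** *Algorithm 2 returns an $\epsilon$-optimal item. Its recursive tolerance satisfies $\theta^{-2}\le\Gamma s^\beta\epsilon^{-2}$. Its last two rounds use $O(\epsilon^{-2}\Lambda^3(ns^\beta+s^2))$ comparisons.*

*Proof.* Except with probability $ne^{-\Lambda}$, the sample $V$ meets every set $B_\theta(x)$ of size at least $h$. It misses $B_\theta(a)$, so $|B_\theta(a)|\le h-1$ and $|U|\le h$.

By (4), every item reachable from $a$ by at most $h$ arcs of $H_\epsilon$ lies in $U$. A path of $h$ arcs from $a$ would put $h+1$ distinct items in $U$, so no such path exists. Hence $\mathrm{cl}(\{a\})\subseteq U$, and Lemma 1 applies. The two bounds follow from $h\le2s\Lambda$ and $\beta\le1$. ∎

*Proof of Theorem 3.* For $r=1$, run Finish$([n],[n],1)$.

For $r=2$, merge the first two steps of Algorithm 2. In a single round, $\theta$-test all pairs in $V$ and learn $W_{2\theta}(v)$ for every $v\in V$. Take $a$ to be a sink of $H_\theta$ restricted to $V$. The total cost is $\tilde O(\epsilon^{-2}(n^2s^{\beta-1}+s^2))$. With $s=n^{2/(3-\beta)}$, both terms equal $n^{4/(3-\beta)}=n^{1+\tau_2}$.

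For $r+2$ rounds, use the $r$-round algorithm in the recursive call. By Lemma 5, the cost is
$$\tilde O\big(\epsilon^{-2}\big(s^\beta(n/s)^{1+\tau_r}+ns^\beta+s^2\big)\big).$$
Choose $s=n^{\tau_r/(1+\tau_r)}\le\sqrt n$. Then $(n/s)^{1+\tau_r}=n$, $s^2\le n$ and $ns^\beta=n^{1+\tau_{r+2}}$. ∎

Each level of this recursion loses a factor $\Gamma$, which matters when the number of rounds grows. The next lemma avoids that loss.

**Lemma 6.** *Let $0<\beta<1$ and $t\ge2$. An $\epsilon$-optimal item can be found with $\epsilon^{-2}nt\Lambda^{O(1)}$ comparisons in $2\max\{0,\log_{1/\beta}(\log n/\log t)\}+O(1)$ rounds.*

*Proof.* Let $\kappa=2/(1-\beta)$. Put $s_0=1$ and $s_i=\min\{n^{1/3},\,t^{\beta^{-i}}\Gamma^{\kappa i}\}$ for $i\ge1$. Let $m\ge1$ be the first index with $s_m=n^{1/3}$. Then
$$m\le1+\max\{0,\log_{1/\beta}(\log n/\log t)\},\qquad \Gamma^m\le\Gamma n^{1/(3\kappa)}.$$

Apply Algorithm 2 at levels $i=0,\dots,m-1$, with parameter $s_{i+1}/s_i$ at level $i$. Level $i$ has $O(n/s_i)$ items and a tolerance $\epsilon_i$ with $\epsilon_i^{-2}\le\Gamma^is_i^\beta\epsilon^{-2}$. By Lemma 5, its two rounds cost
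$$O\big(\epsilon^{-2}\Lambda^3\,\Gamma^i\,(n\,s_{i+1}^\beta/s_i+n^{2/3})\big).$$
For $i=0$, we have $s_1^\beta\le t\Gamma^\kappa$. For $1\le i<m$, we have $s_{i+1}^\beta/s_i\le\Gamma^{\kappa\beta-\kappa(1-\beta)i}\le\Gamma^{\kappa-i}$. Also $\Gamma^in^{2/3}\le\Gamma n$. These $m=O(\log n)$ levels therefore cost $\epsilon^{-2}nt\Lambda^{O(1)}$ in total.

Solve level $m$ by Theorem 3, using a constant $r$ with $\tau_r\le(1-\beta)/4$. This costs $\epsilon^{-2}\Lambda^{O(1)}n^{g}$, where
$$g=\frac1{3\kappa}+\frac\beta3+\frac{2(1+\tau_r)}3\le1.\qquad∎$$

## E Proofs of Theorem 4 and Corollary 1

**Lemma 7.** *Every anchor in Algorithm 3 is $J$-small.*

*Proof.* Each group is a uniformly random set of at least $n/(4k)$ items. Except with probability $2kne^{-\Lambda}$, every group meets every set $B_{\theta_J/2}(x)$ of size at least $b^J\ge4k\Lambda$. The group of an anchor $a$ misses $B_{\theta_J/2}(a)$. That set therefore has fewer than $b^J$ items, and $|W_J(a)|\le b^J$. ∎

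**Lemma 8.** *Throughout the scan, $\mathrm{cl}(I)\subseteq U$ and $|U|\le b|I|\le b(k+b^J)$.*

*Proof.* We first show the following for $0\le j\le J$.

$(\ast)$ If $x\in W_{j-1}(a)$ and $y$ is reachable from $x$ by at most $b^j$ arcs of $H_\epsilon$, then $y\in W_j(a)$.

By (3), either $x=a$ or $\Delta(x,a)\ge\theta_{j-1}/2$. By (4), either $y=x$ or $\Delta(y,x)\ge c\epsilon b^{-\alpha j}/2=\theta_{j-1}/2$. So either $y=a$, or the chain condition gives $\Delta(y,a)\ge c\theta_{j-1}/4\ge\theta_j$. This proves $(\ast)$. In particular, $W_{j-1}(a)\subseteq W_j(a)$.

Suppose $a$ is accepted at level $j$, and let $I$ and $U$ be the sets just before. Consider a path in $H_\epsilon$ that starts in $W_{j-1}(a)$. If it meets $I$, its endpoint lies in $\mathrm{cl}(I)\subseteq U$.

Otherwise, $(\ast)$ puts every vertex on its first $b^j$ arcs in $W_j(a)\setminus I$. This set has at most $b^j$ items, so the path has fewer than $b^j$ arcs and ends in $W_j(a)$. In both cases the endpoint lies in the new $U$.

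Finally, an acceptance at level $j$ adds at most $b^j$ items to $U$. It adds more than $b^{j-1}$ and at most $b^j$ items to $I$. Since the scan stops once $|I|\ge k$, the size bounds follow. ∎

**Lemma 9.** *Except with probability $(J+1)e^{-\Lambda}$, the scan reaches $|I|\ge k$.*

*Proof.* Condition on the anchors and on all graphs $H_\theta$. The draws remain independent and uniform. Let $\rho=1/(2J+2)$.

Call level $j$ *bad* if it ends with $|I|<k$ although, before each of its draws, at least a $\rho$ fraction of the anchors were $j$-useful. While this fraction is at least $\rho$, each draw is accepted with conditional probability at least $\rho$. A bad level has fewer than $k/b^{j-1}\le\rho m_j/2$ acceptances. By coupling with a binomial variable, a level is bad with probability at most $e^{-\rho m_j/8}\le e^{-\Lambda}$.

Suppose no level is bad and the scan ends with $|I|<k$. Let $f_j$ be the fraction of anchors that are not $j$-small when level $j$ begins. Let $f_{-1}$ be the fraction that are not $(-1)$-small at the end. By Lemma 7, $f_J=0$.

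At some moment in level $j$, less than a $\rho$ fraction of the anchors are $j$-useful. An anchor that is not $(j-1)$-small at that moment is either $j$-useful or not $j$-small. Smallness persists as $I$ grows, so $f_{j-1}\le f_j+\rho$.

It follows that $f_{-1}\le1/2$. A $(-1)$-small anchor has $W_{-1}(a)\subseteq I$, and so lies in $I$. Thus $I$ contains at least $k$ of the $2k$ anchors, a contradiction. ∎

*Proof of Theorem 4.* Correctness follows from Lemmas 1, 8 and 9. Since $b^J=\tilde O(k)$ and $\beta\le1$, step 2 costs
$$\tilde O\Big(\epsilon^{-2}n\sum_{j=0}^J(k/b^j+1)\,b^{\beta j}\Big)=\tilde O(\epsilon^{-2}nk).$$
Step 4 costs $\tilde O(\epsilon^{-2}k^2)$ by Lemma 8. Step 1 solves $2k$ top-1 problems in parallel. Each has at most $n/k$ items and tolerance $\theta_J/2$, where $\theta_J^{-2}=\tilde O(k^\beta\epsilon^{-2})$.

(a) With Theorem 3, step 1 takes $r$ rounds and $\tilde O(\epsilon^{-2}nk^\beta(n/k)^{\tau_r})$ comparisons.

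(b) Choose a constant $i$ with $\beta^i\le1-\beta$. Then $\tau_{r+2i}\le(1-\beta)\tau_r$. Apply (a) with $r+2i$ in place of $r$, and use $k^\beta(n^{\tau_r})^{1-\beta}\le k+n^{\tau_r}$.

(c) Use Lemma 6 in step 1, with $t=\max\{2,(k\log n)^{1-\beta}\}$. The cost is $\tilde O(\epsilon^{-2}nk^\beta t)=\tilde O(\epsilon^{-2}nk)$, and the number of rounds is $R(n,k)+O(1)$. ∎

*Proof of Corollary 1.* The upper bound is Theorem 4(c). For the lower bound, suppose that $r\le R(n,k)$ rounds suffice. Then $r=O(\log\log n)$ and $C^r=\log^{O(1)}n$. For large $n$, Theorem 1 gives $n^{\tau_r}\le k\log^{O(1)}n$. Since $\tau_r=\Theta(\beta^{r/2})$, we get $\beta^{r/2}=O(\log(k\log n)/\log n)$, which means $r\ge R(n,k)-O(1)$. ∎

## F Proof of Theorem 5

**(i)** Fix $\alpha\in(0,\frac12]$ with $2\alpha\le\eta$. By Theorem 2, it suffices to derive the $(\alpha,c)$-chain condition for some $c>0$.

Since (2) fails, scaling gives $\lambda\in(0,1)$ and $\xi>1$ with $\varphi(\lambda^{-\alpha},(1-\lambda)^{-\alpha})\ge\xi^\alpha$. Monotonicity and scaling then imply $\varphi(1,1)>0$ and $\varphi(u,v)\ge\varphi(1,1)\min\{u,v\}$. So the law implies $\gamma$-MST for some finite $\gamma$.

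Choose $L_0$ so that every $L>L_0$ is a sum of positive integers $L_1\le\xi\lambda L$ and $L_2\le\xi(1-\lambda)L$. By $\gamma$-MST, some $c\in(0,1]$ makes the chain condition true for all $L\le L_0$.

Split a longer chain into an upper part with $L_1$ links and a lower part with $L_2$ links. By induction, the margin between its ends is at least
$$\varphi\big(c\theta(\xi\lambda L)^{-\alpha},\ c\theta(\xi(1-\lambda)L)^{-\alpha}\big)\ge c\theta L^{-\alpha}.$$

**(ii)** Let $\beta=2\alpha$, and follow Appendix B with the kernel $D(p,q)=\epsilon(q-p)^{-\alpha}$ for $p<q$. Triples with distinct positions obey $\varphi$ by (2). Triples with a tie obey it because $\varphi\le\max$. Properties (D1) and (D2) hold.

Put
$$\tau=\frac{\beta^r}{1+\beta+\dots+\beta^{r-1}}\ge\frac{\beta^r}r,\qquad a_0=1,\qquad a_j=\beta a_{j-1}-\tau.$$
The sequence $a_j$ is decreasing, and $a_r=0$. Define $M$, $N$ and $A_1,\dots,A_r$ from it as in Appendix B.3, and let $A_0=N$. Use the masks $\sigma_j(p)=N/2$ for all $p<A_j$.

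No position satisfies $q\ge4\sigma_j(p)$, so Lemmas 2 and 3 hold without (D3). Given $\psi_{j-1}$, the event $\pi(x)<A_j$ has probability at most $2A_j/N$. For each $p<A_j$, the mean of $\langle p-\pi(y)\rangle^{-\beta}$ is $O(A_{j-1}^{-\beta}\log n)$, as in Case 1 of Lemma 4. Hence
$$L_j\lesssim M^{a_j-1-\beta a_{j-1}}=M^{-1-\tau},$$
and the proof of Theorem 1 concludes as before.

Finally, suppose $r=o(\log\log n)$. Then $n^{\beta^r/r}/C^r$ exceeds every power of $\log n$, so $r$ rounds cannot achieve $\tilde O(n)$ comparisons. ∎
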